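\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\title{Bio-inspired active sensing: the exact stability threshold,\\ and a global strategy for scenes of nonvanishing curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a normalized mass--damper whose sensor reports only the rate of change of a scene. For a quadratic scene and an additional velocity measurement, Biswas, Sontag and Cowan stabilized a small periodic motion when an effective gain $\delta$ is at most about $0.43$. This bound was later raised to about $0.62$. We prove that their controller is locally exponentially stabilizing if and only if $0<\delta<\delta^*$, where $\delta^*\in(3.19,3.21)$ is determined by an explicit continued fraction. We also enlarge the known sufficient range of gains for every ratio of damping to forcing frequency. Finally, for any $C^2$ scene whose second derivative never vanishes, we construct a different feedback that stabilizes the same motion globally, at every positive gain. It is bounded and memoryless, and it uses only the sensor output and its nominal value, with no velocity measurement.
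\end{abstract}

\section{Introduction}

Many biological receptors fall silent when their stimulus stops changing. An animal that relies on them loses track of its position when it holds still. Weakly electric fish appear to compensate with small fore--aft movements, an instance of \emph{active sensing} \cite{stamper,lamperski}. A minimal model is a mass--damper whose output is the time derivative of a position-dependent scene \cite{kunapareddy,sontag}. Biswas, Sontag and Cowan \cite{bsc} showed that no output feedback can stabilize this model to a point. They proposed to stabilize a small periodic motion instead, using sinusoidal forcing and a nonlinear output feedback.

The local stability of their scheme depends on one parameter $\delta$, the feedback gain times the squared amplitude of the motion. Their main theorem covers $0<\delta\le\frac23(\sqrt7-2)\approx0.43$. Their simulations indicate a threshold near $3.2$, and they leave a tighter theoretical bound open. The best later result known to us is that of Mordad \textit{et al.} \cite{mordad}, who implemented the scheme on a robot with an event camera. They allow any ratio $b>0$ of damping to forcing frequency and obtain $0<\delta\le\frac12(\sqrt{1+4b^2}-1)$, which is about $0.62$ in the original case $b=1$. Both results use constant quadratic Lyapunov functions. Both are local, and both assume a quadratic scene and a velocity measurement.

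In this paper we determine the stability range of the original scheme exactly. After recalling the model (Section~\ref{sec:model}), we reduce loss of stability to conditions on a continued fraction (Section~\ref{sec:cf}) and give estimates that cover all positive gains (Section~\ref{sec:est}). For $b=1$ these show that there is a single threshold $\delta^*\in(3.19,3.21)$, beyond which stability never returns. For general $b$ we obtain the sufficient condition $0<\delta\le\max\{b,4/3\}$ (Section~\ref{sec:main}). We then change the feedback and obtain global stability at every positive gain, without measuring velocity, for any known scene of nonvanishing curvature (Section~\ref{sec:global}). None of the proofs relies on numerical integration.

\section{System definition and Floquet multipliers}\label{sec:model}

Let $x$ be position, $z$ velocity, $s(x)$ the scene, and $\gamma=s'$. The model is
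\begin{equation}\label{eq:plant}
\dot x=z,\qquad \dot z=-z+u,\qquad y=\gamma(x)z .
\end{equation}
For $a>0$, the input $\alpha(t)=a\cos t-a\sin t$ admits the solution
\[
\xi^*(t)=(x^*(t),z^*(t))=(a\sin t,\,a\cos t),
\]
with output $y^*=\gamma(x^*)z^*$. The controller of \cite{bsc} assumes that (A1) $\gamma(x)=x$ and (A2) $z$ is measured. It is
\begin{equation}\label{eq:bsc}
u=\alpha(t)-k\big(yz-y^*(t)z^*(t)\big).
\end{equation}
Put $\delta=ka^2$. Linearizing about $\xi^*$ gives, for $\tilde x=x-x^*$, the case $b=1$ of
\begin{equation}\label{eq:lin}
\ddot{\tilde x}+(b+\delta\sin2t)\,\dot{\tilde x}+\delta\cos^2t\;\tilde x=0 .
\end{equation}
After rescaling time, the linearization in \cite{mordad} is \eqref{eq:lin} with general $b>0$.

Let $M$ be the monodromy matrix of \eqref{eq:lin} over one period $\pi$. Liouville's formula gives $\det M=e^{-b\pi}\in(0,1)$. Define the continuous functions
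\[
D_\pm(\delta)=\det(I\pm M)=1+e^{-b\pi}\pm\tr M .
\]
Both Floquet multipliers lie in the open unit disc, so that \eqref{eq:lin} is exponentially stable, exactly when $D_+>0$ and $D_->0$. If $D_+<0$, one multiplier is less than $-1$. Also, $D_\pm=0$ exactly when some nonzero real solution satisfies $\tilde x(t+\pi)=\mp\tilde x(t)$.

\begin{lemma}\label{lem:small}
For each $b>0$, both $D_+$ and $D_-$ are positive for all sufficiently small $\delta>0$.
\end{lemma}

\begin{proof}
At $\delta=0$ the multipliers are $1$ and $e^{-b\pi}$, and the first belongs to the constant solution. Since it is simple, for small $\delta$ there is a real solution $e^{\mu t}\phi(t)$ with $\phi$ $\pi$-periodic, $\mu=O(\delta)$, and $\phi=1+O(\delta)$ in $C^1$. Substitute it into \eqref{eq:lin}, divide by $e^{\mu t}$, and average over a period. This gives $b\mu+\delta/2=O(\delta^2)$, so $\mu<0$ for small $\delta>0$. The other multiplier stays near $e^{-b\pi}$.
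\end{proof}

\section{A continued fraction test for loss of stability}\label{sec:cf}

Passing from a periodic equation to a continued fraction is classical for the Mathieu and Ince equations \cite{magnus}; see \cite{figotin} for a recent application. The argument below is a form of Pincherle's theorem \cite{gautschi}.

Write $d=\delta/4$ and, for integers $m$,
\[
E_m=m^2-2d-ibm,\qquad \beta_m=(2m+1)(2m+3).
\]
Thus $\beta_1,\beta_3,\beta_5,\beta_7,\beta_9=15,63,143,255,399$. If $\sum_m c_me^{imt}$ solves \eqref{eq:lin}, then the $c_m$ decay faster than any power of $m$, and
\begin{equation}\label{eq:rec}
E_mc_m=d(2m-3)c_{m-2}-d(2m+3)c_{m+2}.
\end{equation}
For $m\ge1$, let $\Gamma_m(d)$ be the continued fraction generated by
\begin{equation}\label{eq:cf}
\Gamma_m=E_m+\frac{\beta_md^2}{\Gamma_{m+2}} .
\end{equation}
That is, $\Gamma_m$ is the limit of the truncations obtained by setting $\Gamma_N=E_N$, as $N\to\infty$ with the parity of $m$.

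\begin{lemma}\label{lem:cf}
Let $b>0$. Each $\Gamma_m$ is well defined and analytic on $0\le d\le5/2$. For $0<d\le5/2$:
\begin{enumerate}
\item[(i)] $\re\Gamma_m>m^2-2d$ for all $m\ge1$;
\item[(ii)] if $D_+(4d)=0$, then $|\Gamma_1|=d$;
\item[(iii)] if $D_-(4d)=0$, then $|\Gamma_2|\le3d$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $d$ be complex with $|d|\le3$, and let $m\ge13$. Since $\beta_m\le4(m+2)^2$, the bound $|\Gamma_{m+2}|\ge(m+2)^2/2$ implies $|\Gamma_m-E_m|\le72$, and hence $|\Gamma_m|\ge m^2-78\ge m^2/2$. All truncations therefore obey these bounds. Each step of \eqref{eq:cf} then multiplies the difference of two truncations by a factor of modulus at most $144/(m+2)^2\le0.64$. So the truncations converge uniformly to an analytic limit.

For real $d\in[0,5/2]$ we have $\re E_m>0$ when $m\ge3$. Downward induction gives $\re\Gamma_m\ge m^2-2d$ for all truncations and all $m\ge1$. The denominators in the finitely many remaining steps thus stay away from zero, which gives convergence and analyticity for every $m\ge1$. One more application of \eqref{eq:cf} gives (i).

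Now let $(c_m)$ come from a nonzero real solution, and put $\eta_m=\Gamma_mc_m-d(2m-3)c_{m-2}$. By \eqref{eq:rec} and \eqref{eq:cf},
\[
\eta_m=-\frac{d(2m+3)}{\Gamma_{m+2}}\,\eta_{m+2}.
\]
Both the factor and $\eta_m$ tend to zero as $m\to\infty$. Hence $\eta_m=0$ for all $m\ge1$.

If $D_+=0$, take a solution with only odd harmonics. Then $c_1\neq0$, since otherwise all coefficients vanish. The equation $\eta_1=0$ reads $\Gamma_1c_1=-d\bar c_1$, which proves (ii). If $D_-=0$, take a solution with only even harmonics. Then \eqref{eq:rec} at $m=0$ gives $c_0=3\re c_2$, and again $c_2\ne0$. The equation $\eta_2=0$ reads $\Gamma_2c_2=dc_0$, which proves (iii).
\end{proof}

\section{Locating the critical gain}\label{sec:est}

Throughout this section $b=1$. Let $B(C,\rho)$ be the closed disc in $\mathbb C$ with center $C$ and radius $\rho$. We use two elementary facts. If $\re\zeta\ge h>0$, then $1/\zeta\in B(\frac1{2h},\frac1{2h})$. If $|C|>\rho$, then
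\begin{equation}\label{eq:inv}
\zeta\in B(C,\rho)\quad\Longrightarrow\quad
\frac1\zeta\in B\Big(\frac{\bar C}{|C|^2-\rho^2},\frac{\rho}{|C|^2-\rho^2}\Big).
\end{equation}

\subsection{Gains $0\le\delta\le4$}

\begin{lemma}\label{lem:low}
The equation $|\Gamma_1(d)|=d$ has exactly one solution $d^*$ in $[0,1]$, and $0.7975<d^*<0.8025$.
\end{lemma}

\begin{proof}
Starting from $\re\Gamma_7\ge47$, we obtain successively, for all $d\in[0,1]$,
\begin{align*}
\Gamma_5&\in B(24.5-5i,\,1.6), & 63/\Gamma_5&\in B(2.48+0.51i,\,0.17),\\
\Gamma_3&\in B(9.1-2.75i,\,0.74), & g:=15/\Gamma_3&\in B(1.52+0.46i,\,0.125).
\end{align*}
The first inclusion uses $[25-2d,\,25-2d+143d^2/47]\subset[22.9,26.1]$. The third uses $|2.48d^2-2d-0.1|\le0.504$ and $|0.51d^2-0.25|\le0.26$. The other two follow from \eqref{eq:inv}.

Let $F=|\Gamma_1|^2-d^2$, where $\Gamma_1=1-i-2d+d^2g$. For $d\le0.7$ we have $-\im\Gamma_1\ge1-0.585d^2>0.7$, so $F>0$. For $0.9\le d\le1$ we have $|\Gamma_1|/d\le|0.52-0.698i|+0.125<1$, so $F<0$. Uniqueness will follow once we show that $F'<0$ at every zero of $F$ in $[0.7,0.9]$.

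For $m\ge5$ and $d\le1$ we have $\beta_m\le4((m+2)^2-2)\le4|\Gamma_{m+2}|$. Differentiating \eqref{eq:cf} therefore gives
\[
|\Gamma_m'|\le10+\tfrac4{47}|\Gamma_{m+2}'| .
\]
Applying this to the truncations and passing to the limit, we get $|\Gamma_5'|\le11$. On $[0.7,0.9]$ it follows that
\[
|\Gamma_3'|\le\Big|\frac{126d}{\Gamma_5}-2\Big|+\frac{63\cdot0.81\cdot11}{23^2}\le2.936+1.062<4,
\qquad |g'|\le\frac{15\cdot4}{8.76^2}<0.8 .
\]
On the same interval, the enclosure of $g$ yields
\[
0<\re\Gamma_1\le0.533,\quad \im\Gamma_1\le-0.526,\quad
\re(2dg-2)\le0.961,\quad \im(2dg-2)\ge0.469 .
\]
Thus $\re\big(\bar\Gamma_1(2dg-2)\big)<0.27$. Since $\Gamma_1'=2dg-2+d^2g'$, at a zero of $F$ we have
\[
\tfrac12F'=\re(\bar\Gamma_1\Gamma_1')-d\le0.27+0.8d^3-d .
\]
The right side is convex and is negative at $0.7$ and at $0.9$. This proves uniqueness.

At $d=0.7975$ and $d=0.8025$, the bound $\re\Gamma_9\ge79$ gives $\Gamma_7\in B(48.4-7i,1.1)$. Three applications of \eqref{eq:inv} then give discs with the following centers and radii:
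\[
\begin{array}{c|ccc}
 &\Gamma_5&\Gamma_3&\Gamma_1\\ \hline
d=0.7975&25.247-4.734i&8.938-2.713i&0.3823-0.7034i\\
d=0.8025&25.260-4.730i&8.947-2.709i&0.3840-0.7005i\\
\text{radius}&0.05&0.004&0.001
\end{array}
\]
Hence $|\Gamma_1(0.7975)|>0.799$ and $|\Gamma_1(0.8025)|<0.801$, so $F$ changes sign between these points.
\end{proof}

\subsection{Gains $4\le\delta\le10$}

\begin{lemma}\label{lem:mid}
For $1\le d\le5/2$ we have $|\Gamma_1(d)|<d$.
\end{lemma}

\begin{proof}
We first show that $\Gamma_m\in B(C_m,\rho_m)$ for the discs listed below. The last column records $R_m=\beta_md^2-(C_m-E_m)C_{m+2}$.
\[
\begin{array}{c|l|c|l}
m&C_m&\rho_m&R_m\\ \hline
9&87-9i&11&\\
7&40+9d-6i&4.7&255d^2-957d+774+i(99d-168)\\
5&19+6d-4i&1.6&71d^2-266d+234+i(39d-76)\\
3&4.8+4.2d+i(0.6d-3.2)&0.8&25.8d^2-95d+80.6-i(3.6d^2-14.6d+13)
\end{array}
\]
The case $m=9$ follows from $\re\Gamma_{11}\ge116$ and $[81-2d,\,81-2d+399d^2/116]\subset[76,98]$. For the other cases, \eqref{eq:cf} gives
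\[
\Gamma_m-C_m=\frac{R_m-(C_m-E_m)(\Gamma_{m+2}-C_{m+2})}{\Gamma_{m+2}},
\]
so it suffices that
\begin{equation}\label{eq:step}
|R_m|+\rho_{m+2}|C_m-E_m|\le\rho_m(\re C_{m+2}-\rho_{m+2}).
\end{equation}
The convex quadratics $\re R_m$ are bounded below by $-\nu_m$, where $(\nu_7,\nu_5,\nu_3)=(124,15.2,6.9)$. Also $|\im R_3|\le2$ on $[1,5/2]$. In $|R_m|$, replace $|\re R_m|$ by $\max\{\re R_m,\nu_m\}$, and replace $|\im R_3|$ by $2$. This turns the left side of \eqref{eq:step} into a convex majorant, while the right side is affine in $d$. It is therefore enough to compare the two at the endpoints. With the majorant rounded up, the comparisons are
\[
\begin{array}{c|ccc}
&m=7&m=5&m=3\\ \hline
d=1&166.6<357.2&64.3<70.88&14.9<18.72\\
d=5/2&351.2<357.2&92.4<92.48&25.4<25.92
\end{array}
\]
and the enclosures follow.

Now put $\kappa=|E_1|^2-d^2=3d^2-4d+2>0$. From $\Gamma_1=E_1+15d^2/\Gamma_3$ we get
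\[
\kappa|\Gamma_3|^2\big(|\Gamma_1|^2-d^2\big)=|\kappa\Gamma_3+15d^2\bar E_1|^2-225d^6 .
\]
It thus suffices that $|\kappa C_3+15d^2\bar E_1|<15d^3-0.8\kappa$. The right side is positive. After squaring and dividing by $\kappa$, the condition becomes $q(d)<0$, where
\begin{align*}
q(d)&=\kappa(|C_3|^2-0.64)+30d^2\re(E_1C_3)+225d^4+24d^3\\
&=27d^4-82.56d^3+36d^2-57.6d+65.28 .
\end{align*}
We have $(q/d^3)''=(72d^2-345.6d+783.36)/d^5>0$, while $q(1)=-11.88$ and $q(5/2)<-89$. Hence $q<0$ on $[1,5/2]$.
\end{proof}

\subsection{Gains $\delta\ge10$}

For large gains we estimate $\tr M$ directly, by a Riccati comparison of the kind used in disconjugacy theory \cite[Ch.~XI]{hartman}.

\begin{lemma}\label{lem:high}
For every $\delta\ge10$ we have $D_+(\delta)<0$.
\end{lemma}

\begin{proof}
Write $r=\delta\cos^2t$ and $p_\pm=\pm1+\delta\sin2t$.

\emph{Step 1: a Riccati inequality.} On $[0,\pi/2)$ let
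\[
\omega=\tfrac12(1+\tan t)+\tfrac32\delta\sin t\cos^3t>0 .
\]
We claim that
\begin{equation}\label{eq:ric}
\dot\omega-\omega^2+p_\pm\omega-r\ge0 .
\end{equation}
It suffices to treat $p_-$. Put $\tau=\tan t$ and $h=(1+4\tau^2)/(1+\tau^2)^2$. The left side of \eqref{eq:ric} then equals $\delta\Psi\cos^4t$, where
\[
\Psi=\tfrac12-2\tau-6\tau^2+\tau^3+\tau^4+\tfrac34\delta\tau^2h+\frac{(1+\tau^2)^2(\tau^2-4\tau-1)}{4\delta}.
\]
The last term is always at least $-\frac18(1+\tau^2)^2$. For $\tau\le\frac12$ it is at least $-0.04-0.16\tau$. Using $\delta\ge10$, we obtain
\[
\begin{array}{c|c|l}
\text{range}&\text{bound on }h&\text{lower bound for }\Psi\\ \hline
0\le\tau\le\frac12&h\ge1+\tau^2&(0.39-2.16\tau+3\tau^2)+(0.07-1.5\tau^2+8.5\tau^4)\\[2pt]
\frac12\le\tau\le1&h\ge\frac54&\frac38-2\tau+\frac{25}8\tau^2\\[2pt]
1\le\tau\le\sqrt2&h\ge1&\frac38-2\tau+\frac54\tau^2+\tau^3\\[2pt]
\tau\ge\sqrt2&\tau^2h\ge2&15-\frac{25}4\tau^2+\frac78\tau^4
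\end{array}
\]
The third bound is positive because $\tau\ge1$. The others consist of quadratics in $\tau$ or $\tau^2$ with positive leading coefficient and negative discriminant. This proves \eqref{eq:ric}. Moreover,
\begin{align}
\int_0^{\pi/2}\frac r\omega\,dt
&=\int_0^\infty\frac{2\delta\,d\tau}{(1+\tau)(1+\tau^2)^2+3\delta\tau}\notag\\
&\le\int_0^1\frac{2\delta\,d\tau}{1+3\delta\tau}+\int_1^\infty\frac{2\delta\,d\tau}{\tau^5+3\delta\tau}
=\tfrac56\ln(1+3\delta).\label{eq:int}
\end{align}

\emph{Step 2: a positive solution.} Let $f$ solve \eqref{eq:lin} with $f(0)=1$ and $\dot f(0)=0$. With $P=t+\delta\sin^2t$, the equation reads
\begin{equation}\label{eq:sl}
\tfrac{d}{dt}\big(e^P\dot f\big)=-e^Prf .
\end{equation}
So for $t\ge0$ we have $\dot f\le0$ as long as $f$ stays positive. During that time, $\psi=f+\dot f/\omega$ satisfies
\[
\dot\psi=-\frac r\omega\psi-\frac{\dot f}{\omega^2}\big(\dot\omega-\omega^2+p_+\omega-r\big)\ge-\frac r\omega\psi .
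\]
By \eqref{eq:int}, $f\ge\psi\ge\ell:=(1+3\delta)^{-5/6}$. Thus $f$ cannot reach zero on $[0,\pi/2]$. The same argument applies to $f(-t)$, which solves the equation with $p_-$ in place of $p_+$. Hence $\ell\le f\le1$ on $[-\pi/2,\pi/2]$, and $f$ is monotone on each side of $0$.

\emph{Step 3: the trace.} Write $f_\pm$ and $\dot f_\pm$ for the values at $\pm\pi/2$. A second solution is $f(t)\int_0^te^{-P}f^{-2}$. Computing the transition matrix over $[-\pi/2,\pi/2]$ from this pair of solutions gives
\begin{equation}\label{eq:trace}
\tr M=-\Lambda f_+f_-+\frac{f_+}{f_-}+e^{-\pi}\frac{f_-}{f_+},
\end{equation}
where
\[
\Lambda=e^{\delta-\pi/2}JK,\qquad J=\int_{-\pi/2}^{\pi/2}\frac{e^{-P}}{f^2}\,dt,\qquad K=\frac{\dot f_-}{f_-}-\frac{\dot f_+}{f_+}.
\]
To bound $J$, use $f\le1$. To bound $K$, integrate \eqref{eq:sl} over each half interval and use $f\ge f_\pm$ there. Then use $\cosh t\ge\cos t$ and substitute $v=\sqrt\delta\sin t$:
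\begin{align*}
J&\ge2\int_0^{\pi/2}e^{-\delta\sin^2t}\cosh t\,dt\ge\frac2{\sqrt\delta}\int_0^{\sqrt{10}}e^{-v^2}dv\ge\frac{1.77}{\sqrt\delta},\\
K&\ge2\int_0^{\pi/2}\delta\sin^2t\;e^{-\delta\sin^2t}\cosh t\,dt\ge\frac2{\sqrt\delta}\int_0^{\sqrt{10}}v^2e^{-v^2}dv\ge\frac{0.88}{\sqrt\delta}.
\end{align*}
Therefore
\[
\Lambda\ell^2\ge\frac{1.55\,e^{\delta-\pi/2}}{\delta(1+3\delta)^{5/3}}>2.3,
\]
since the middle expression exceeds $2.3$ at $\delta=10$ and increases thereafter. Now \eqref{eq:trace} gives
\[
\tr M\le-f_+f_-\big(\Lambda-(1+e^{-\pi})\ell^{-2}\big)\le1+e^{-\pi}-\Lambda\ell^2 .
\]
Hence $D_+\le2(1+e^{-\pi})-2.3<0$.
\end{proof}

\section{The exact stability threshold}\label{sec:main}

By Lemmas~\ref{lem:low} and~\ref{lem:mid}, $d^*$ is the only root in $[0,5/2]$ of
\[
\left|\,1-i-2d+\cfrac{15d^2}{9-3i-2d+\cfrac{63d^2}{25-5i-2d+\cdots}}\,\right|=d .
\]
Set $\delta^*=4d^*$, so that $3.19<\delta^*<3.21$.

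\begin{theorem}\label{thm:main}
Let $b=1$ and $\delta\in\R$. The origin of \eqref{eq:lin} is stable in the sense of Lyapunov if and only if $0\le\delta\le\delta^*$. It is exponentially stable if and only if $0<\delta<\delta^*$. At $\delta=\delta^*$ the multipliers are $-1$ and $-e^{-\pi}$, and for every $\delta>\delta^*$ one multiplier is less than $-1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cf}(ii), the only possible zero of $D_+$ in $(0,10]$ is $\delta^*$. By Lemmas~\ref{lem:small} and~\ref{lem:high}, $D_+$ is positive for small $\delta>0$ and negative on $[10,\infty)$. Hence $D_+$ is positive on $(0,\delta^*)$, zero at $\delta^*$, and negative on $(\delta^*,\infty)$.

Next let $0<d\le0.81$. We have $\Gamma_2=4-2d-2i+35d^2/\Gamma_4$ with $\re\Gamma_4\ge14$. Thus $\re\Gamma_2\ge2.38$ and $|\im\Gamma_2|\ge2-35d^2/28>1.17$, so $|\Gamma_2|>2.6>3d$. By Lemmas~\ref{lem:cf}(iii) and~\ref{lem:small}, $D_->0$ on $(0,3.24]$. Together with $\det M=e^{-\pi}$, this proves all the claims for $\delta>0$.

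At $\delta=0$ the multipliers are $1$ and $e^{-\pi}$. For $\delta<0$, the system matrix in the variables $(\tilde x,\dot{\tilde x})$ has nonnegative off-diagonal entries, so $M$ is entrywise nonnegative. The solution starting from $(1,0)$ has $\dot{\tilde x}>0$ for $t>0$. Hence $M_{11}>1$, and the spectral radius of $M$ exceeds $1$.
\end{proof}

\begin{corollary}
Under (A1) and (A2), the solution $\xi^*$ of the nonlinear system \eqref{eq:plant}, \eqref{eq:bsc} is locally exponentially stable if and only if $0<ka^2<\delta^*$. It is unstable if $k<0$ or $ka^2>\delta^*$.
\end{corollary}

\begin{proof}
The time-$2\pi$ map is smooth near its fixed point $\xi^*(0)$ and has derivative $M^2$ there. A fixed point of a smooth map is exponentially stable exactly when the spectral radius of the derivative is less than $1$, and is unstable when it exceeds $1$.
\end{proof}

\begin{remark}
Since $\det M=e^{-\pi}$, the decay exponent is at most $1/2$. As $\delta$ runs from $0$ to $\delta^*$, the trace passes from $1+e^{-\pi}$ to $-(1+e^{-\pi})$. The multipliers are therefore nonreal on some open interval of gains, where the exponent $1/2$ is attained. Such an interval was observed numerically in \cite{bsc}.
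\end{remark}

The same recurrence improves the bound of \cite[Corollary~1]{mordad} for every damping and frequency, since $\frac12(\sqrt{1+4b^2}-1)<b$.

\begin{theorem}\label{thm:b}
For every $b>0$, the origin of \eqref{eq:lin} is exponentially stable when $0<\delta\le\max\{b,4/3\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:small}, it suffices to show that neither $D_+$ nor $D_-$ vanishes in this range. If $d\le1/3$, Lemma~\ref{lem:cf}(i) gives $|\Gamma_1|>1-2d\ge d$ and $|\Gamma_2|>4-2d>3d$, so (ii) and (iii) apply.

Suppose instead that $4d\le b$, and let $(c_m)$ be the coefficients of a $2\pi$-periodic solution. Taking absolute values in \eqref{eq:rec} and summing over $m\in\mathbb Z$ gives
\[
\sum_m\big(|E_m|-d|2m+1|-d|2m-1|\big)|c_m|\le0 .
\]
The bracket vanishes at $m=0$. For $m\neq0$ it equals $|E_m|-4d|m|\ge(b-4d)|m|\ge0$, and it is positive for large $|m|$. Hence $c_m=0$ for large $|m|$. Since $2m-3\ne0$, running \eqref{eq:rec} downward gives $c_m=0$ for all $m$.
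\end{proof}

\section{A global active sensing strategy}\label{sec:global}

The results so far are local, and the simulations in \cite{bsc} show trajectories of \eqref{eq:plant}, \eqref{eq:bsc} that fail to converge to $\xi^*$ even for $\delta=1/2$. We now change the feedback and drop both (A1) and (A2). The idea is to apply a small correction only as the nominal motion approaches a turning point. There the velocity is small but has a known sign, which makes the sign of $y-y^*$ informative.

\begin{theorem}\label{thm:global}
Let $\gamma\in C^1(\R)$ with $\gamma'(x)\ne0$ for all $x$, and let $a>0$. There is a smooth $2\pi$-periodic function $\chi$ with $|\chi|<a$ such that, for every $k>0$, the feedback
\begin{equation}\label{eq:new}
u=\alpha(t)-\chi(t)\tanh\big(k(y-y^*(t))\big)
\end{equation}
makes $\xi^*$ a globally asymptotically stable and locally exponentially stable solution of \eqref{eq:plant}.
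\end{theorem}

\begin{proof}
Replacing $(\gamma,y,\chi)$ by their negatives if necessary, assume $\gamma'>0$. Then $\gamma(a)>0$ or $\gamma(-a)<0$. The substitution $(x,z,u)(t)\mapsto-(x,z,u)(t+\pi)$ preserves $\xi^*$, $\alpha$ and the form of \eqref{eq:new}, and it replaces $\gamma(x)$ by $-\gamma(-x)$. So we may also assume $\gamma(a)>0$.

\emph{Step 1: choice of $\chi$.} Let $L=\max_{|x|\le2a}\gamma'(x)$. At $t=\pi/2$ we have $z^*=0$ and $\gamma(x^*)>0$. Hence there are a compact interval $\mathcal I\subset(0,\pi/2)$ of positive length and an $\varepsilon\in(0,a)$ such that
\begin{equation}\label{eq:window}
z^*(t)>\varepsilon,\qquad L\big(z^*(t)+\varepsilon\big)<2\gamma(x^*(t))\qquad(t\in\mathcal I).
\end{equation}
Let $\chi$ be smooth and $2\pi$-periodic with $0\le\chi<\varepsilon$, and positive exactly on the interior of $\mathcal I$ modulo $2\pi$.

Put $\tilde z=z-z^*$, $\tilde y=y-y^*$, $w=\tilde x+\tilde z$ and $v=-\chi\tanh(k\tilde y)$. Then
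\[
\dot{\tilde x}=w-\tilde x,\qquad \dot w=v,\qquad \dot{\tilde z}=-\tilde z+v .
\]
Since $|v|\le\max\chi<\varepsilon$, solutions exist for all forward time. Every solution enters the strip $|\tilde z|\le\varepsilon$, and this strip is forward invariant.

\emph{Step 2: a sign property.} We claim that for $t\in\mathcal I$ and $|\tilde z|\le\varepsilon$,
\begin{equation}\label{eq:sign}
w\ne0\ \text{ and }\ |\tilde x|\le|w|\quad\Longrightarrow\quad w\tilde y>0 .
\end{equation}
Write
\[
\tilde y=\big(\gamma(x)-\gamma(x^*)\big)z+\gamma(x^*)\tilde z .
\]
By \eqref{eq:window}, $z>0$ and $\gamma(x^*)>0$. The hypothesis of \eqref{eq:sign} gives $w\tilde z=w^2-w\tilde x\ge0$. If $w\tilde x\ge0$, each term of $\tilde y$ is zero or has the sign of $w$, and they do not both vanish. If $w\tilde x<0$, then $|\tilde z|=|w|+|\tilde x|\ge2|\tilde x|$. In particular $|x|\le2a$, so
\[
|\gamma(x)-\gamma(x^*)|\,z\le\tfrac12L(z^*+\varepsilon)|\tilde z|<\gamma(x^*)|\tilde z| .
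\]
The second term of $\tilde y$ then dominates, and it has the sign of $w$. This proves \eqref{eq:sign}.

\emph{Step 3: global convergence.} Let $V=\max\{|\tilde x|,|w|\}$ along a nonzero error trajectory in the strip. When $|\tilde x|=V$, the equation $\dot{\tilde x}=w-\tilde x$ gives $\frac d{dt}|\tilde x|\le0$, strictly if $|w|<V$. When $|w|=V$, \eqref{eq:sign} gives $\frac d{dt}|w|\le0$, strictly if $\chi(t)>0$. Hence $V$ is nonincreasing.

Suppose $V$ were constant on $\mathcal I$. At an interior time we cannot have $|w|=V$, because $|w|$ would have exceeded $V$ just before. Thus $|w|<|\tilde x|=V$ throughout the interior. But then $|\tilde x|$ strictly decreases, a contradiction. So the time-$2\pi$ map sends the strip into itself and strictly decreases $V$ at each of its nonzero points. The sublevel sets of $V$ are compact, so LaSalle's invariance principle for maps gives $V\to0$.

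\emph{Step 4: local exponential stability.} The linearized error system is
\[
\dot{\tilde x}=w-\tilde x,\qquad \dot w=-k\chi\big(\gamma'(x^*)z^*\tilde x+\gamma(x^*)\tilde z\big).
\]
On $\mathcal I$ we have $0<\gamma'(x^*)z^*<2\gamma(x^*)$. As in Step 2, the expression in parentheses therefore has the sign property \eqref{eq:sign}, now with no restriction on $\tilde z$. As in Step 3, the monodromy matrix strictly decreases the norm $V$ of every nonzero vector. By compactness of the unit sphere its induced norm is less than $1$, so $\xi^*$ is locally exponentially stable. Together with Step 3, this gives global asymptotic stability.
\end{proof}

\begin{remark}
For the quadratic scene, \eqref{eq:window} holds for every $a>0$ with $\mathcal I=[\pi/4,\pi/3]$ and $\varepsilon=a/3$. In general, the design depends only on the restriction of $\gamma$ to $[-2a,2a]$, and no growth condition is imposed elsewhere. Maximum-type Lyapunov functions such as $V$ are standard for consensus systems \cite{moreau}; the timing condition \eqref{eq:window} is what makes one applicable here.
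\end{remark}

\section{Discussion}

Theorem~\ref{thm:main} closes the gap between the analytical and numerical stability ranges in \cite{bsc}. It also excludes further stable windows at arbitrarily large gain, which a simulation cannot do. The exact result concerns the normalization $b=1$. For other values of $b$, Theorem~\ref{thm:b} is only a sufficient condition. We have not decided the Lyapunov stability of the nonlinear system at the single value $\delta=\delta^*$.

Theorem~\ref{thm:global} shows that the gain limit, the local character of the guarantee, and the need for a velocity sensor all come from the particular feedback \eqref{eq:bsc}. For scenes of nonvanishing curvature, a memoryless input bounded by $(1+\sqrt2)a$ suffices from every initial state. Because the input is bounded, the approach from far away has bounded speed, so the convergence is not globally exponential.

Weighting a measurement by a periodic signal is also the basic device of extremum seeking; see \cite{suttner} for mechanical systems. There the objective is unknown but its value is measured. Here only its time derivative is measured, and exact convergence to a prescribed motion uses the nominal output $y^*$. It would be useful to know whether $y^*$ can be learned during the motion without losing global stability.

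\begin{thebibliography}{99}

\bibitem{stamper} S.~A. Stamper, E.~Roth, N.~J. Cowan, and E.~S. Fortune, ``Active sensing via movement shapes spatiotemporal patterns of sensory feedback,'' \emph{J. Exp. Biol.}, vol.~215, 2012.

\bibitem{lamperski} A.~Lamperski, D.~Biswas, E.~S. Fortune, J.~Guckenheimer, K.~Hoffman, and N.~J. Cowan, ``Active sensing subserves task-level control,'' arXiv:2605.22988, 2026.

\bibitem{kunapareddy} A.~Kunapareddy and N.~J. Cowan, ``Recovering observability via active sensing,'' in \emph{Proc. American Control Conference}, 2018.

\bibitem{sontag} E.~D. Sontag, D.~Biswas, and N.~J. Cowan, ``An observability result related to active sensing,'' arXiv:2210.03848, 2022.

\bibitem{bsc} D.~Biswas, E.~D. Sontag, and N.~J. Cowan, ``An exact active sensing strategy for a class of bio-inspired systems,'' arXiv:2411.06612, 2024; \emph{European Journal of Control}, 2025. Statements are quoted from the arXiv version.

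\bibitem{mordad} M.~Mordad, K.~Behzad, D.~Biswas, N.~J. Cowan, and M.~Siami, ``Bio-inspired event-based visual servoing for ground robots,'' arXiv:2603.23672, 2026.

\bibitem{magnus} W.~Magnus and S.~Winkler, \emph{Hill's Equation}. Interscience, 1966.

\bibitem{figotin} A.~Figotin, ``Floquet theory of the LC circuit with modulated capacitance,'' arXiv:2606.02893, 2026.

\bibitem{gautschi} W.~Gautschi, ``Computational aspects of three-term recurrence relations,'' \emph{SIAM Review}, vol.~9, pp.~24--82, 1967.

\bibitem{hartman} P.~Hartman, \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{moreau} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2004.

\bibitem{suttner} R.~Suttner, ``Extremum seeking control for a class of mechanical systems,'' arXiv:2112.09184, 2021.

\end{thebibliography}

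\end{document}
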